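# Cooperative Sparse Linear Bandits with Column-Wise Data: A Regret–Communication Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sparse linear bandit whose $d$ features are divided among $N$ agents, so that no agent can evaluate an arm alone. The reward depends on $s_0\ll d$ features, and the agents may exchange $B$ bits over $T$ rounds. We ask whether $\sqrt T$ regret is possible with communication that is only logarithmic in $d$. In general it is not. For fixed sparsity and fixed numbers of arms and agents, the minimax regret is $\tilde\Theta(T^{3/4})$ throughout the range $T\ll B\ll d$, and it drops to $\tilde\Theta(\sqrt T)$ once $B\gg T+d$. The lower bound is unconditional, allows arbitrary interaction and computation, and holds for $s_0=2$. With two arms and compatibility constant $\phi$, the minimax regret in the same range is $\tilde\Theta(\min\{T^{3/4},\sqrt{s_0T}/\phi\})$. Thus the Lasso's dependence on $\phi$ is optimal among all protocols with communication sublinear in $d$. If the context distribution is known, the jump becomes a smooth trade-off, which we also determine up to logarithmic factors.

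## 1 Introduction

Cooperation in high-dimensional bandits is attractive when neither regret nor communication grows much with the number of features. Barghi, Cheng and Maghsudi [1] pursue this goal for *row-wise* data, where each agent observes complete feature vectors. Their agents run a thresholded Lasso locally and exchange estimated supports. Like most Lasso bandits, the method relies on a compatibility condition.

We consider *column-wise* data. Each agent holds some of the features of every arm, as when several organizations keep different records about the same user. Cooperation is now indispensable, and correlations between features of different agents can be seen only by communicating.

A centralized learner with unlimited computation has regret $\tilde O(\sqrt{s_0KT})$ with $K$ arms, whatever the correlations. We determine what remains of this guarantee under a communication budget. For fixed $N$, $K$ and $s_0\ge2$, the minimax regret is given below. Logarithmic factors are omitted from both the rates and the ranges.

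| Total bits | Context distribution unknown | Context distribution known |
|---|---|---|
| $B\ll T$ | $T$ | $T$ |
| $T\ll B\ll d$ | $T^{3/4}$ | $\min\{T^{3/4},\sqrt{Td/B}\}$ |
| $B\gg T+d$ | $\sqrt T$ | $\sqrt T$ |

Our contributions are the following.

- **A phase transition.** Every protocol with at most $cd$ bits has regret $\Omega(\min\{T,\sqrt K\,T^{3/4}\})$ on some 2-sparse instance. This rate is attained, up to logarithms, with $\tilde O(NK)$ bits per round. A further $\tilde O(s_0d)$ bits in total give regret $\tilde O(\sqrt{s_0KT})$.
- **The role of compatibility.** Below $cd$ bits we prove matching bounds in $T$, $s_0$ and $\phi$ together. The same argument shows that both the slow and the fast prediction rate of the Lasso are optimal for regression on column-wise data, even among non-sparse and nonlinear predictors.
- **Known distributions.** Knowing all correlations in advance does not remove the need for about $d$ bits. For fixed $N$ and $K$ and $T\ll B\le d$, the minimax regret is $\tilde\Theta(\min\{T^{3/4},\sqrt{s_0Td/B}\})$.

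The lower bounds are the main contribution. The algorithms adapt known tools, credited below, and show that the lower bounds are tight.

### 1.1 Related Works

Lasso bandits are usually analyzed under compatibility or restricted eigenvalue conditions [2, 3]. Their cooperative versions [1, 4], and other communication-limited sparse bandits [5], split the data by rows. Column-wise linear bandits have been studied for privacy, without sparsity [6].

For offline column-wise data, Bellet et al. [7] solve $\ell_1$-constrained problems with little communication. A recent preprint [8] finds that $\Theta(Nn\log n)$ bits are necessary and sufficient, in the regime it considers, to estimate the parameter from $n$ samples at Lasso rates. Parameter estimation requires a well-conditioned design. We instead ask about prediction and regret, which remain statistically easy for ill-conditioned designs.

The closest lower bounds concern the gap between the Lasso and best subset selection. Zhang, Wainwright and Jordan prove such a gap for polynomial-time estimators with sparse output, under a complexity assumption [9]. They also prove it for local minima of separably penalized least squares [10]. Nearly collinear pairs of features, which we also use, appear in [10]. Our bounds restrict communication instead of the form or running time of the estimator.

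Our proofs use the rectangle property of protocols and the direct-sum method of Bar-Yossef et al. [11]. Theorem 3 adapts their argument for the gap-$\ell_\infty$ problem. Measuring information under a null instance follows Shamir [12] and Braverman et al. [13].

Section 2 gives the model, Section 3 the algorithms and Section 4 the guarantees. Complete proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Model and Notation

The features $[d]$ are partitioned into known sets $D_1,\dots,D_N$. In round $t$, a context $\mathcal A_t=(A_{t,1},\dots,A_{t,K})$ with $K\ge2$ arms is drawn independently from a distribution $p_A$. Agent $i$ sees the coordinates in $D_i$ of all arms. After the agents communicate, a server chooses an arm $k_t$. The reward $y_t$ has mean $\langle A_{t,k_t},\theta^*\rangle$, and its conditional law depends only on $(\mathcal A_t,k_t)$. Everyone observes $k_t$ and $y_t$. The regret is
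$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_k\langle A_{t,k},\theta^*\rangle-\langle A_{t,k_t},\theta^*\rangle\Big).$$

Messages are written on a public blackboard, at most $B$ bits in total. The *public history* consists of the blackboard, the past arms and rewards, and a shared random seed. It determines who writes next and which arm is played. Local computation is unrestricted.

**Notation.** Put $\Lambda=\ln(2dT)$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\Lambda$. The *grid* is $2^{-w}\mathbb Z$, where $w=\lceil2\log_2(dT)\rceil$.

### 2.2 Assumptions

**Assumption 1 (Boundedness and sparsity).** Features and rewards are grid points in $[-1,1]$. The parameter satisfies $\|\theta^*\|_1\le1$, and its support $S$ has at most $s_0$ elements.

This assumption is always in force. The grid lets agents send inner products exactly with $O(\Lambda)$ bits.

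**Assumption 2 (No dominant agent).** Every agent holds at most $d/2$ features, and $2\le s_0\le d/4$.

This is used only for lower bounds.

**Assumption 3 (Compatibility).** There is $\phi\in(0,1]$ with the following property. For any $\theta$, let $\Sigma_\theta$ be the second-moment matrix of the first arm maximizing $\langle A_k,\theta\rangle$. Then
$$\phi^2\|\Delta_S\|_1^2\le s_0\|\Delta\|_{\Sigma_\theta}^2\qquad\text{whenever }\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1 .$$

The symmetry and balanced covariance conditions in [1, 2, 3] serve to obtain this kind of property from compatibility of the average Gram matrix. We assume it only where $\phi$ appears.

## 3 Algorithm

### 3.1 Arm Selection

We use inverse gap weighting in epochs, following Simchi-Levi and Xu [14]. Its inputs are a regression protocol and a nonincreasing bound $\varepsilon(n)$ on that protocol's prediction error from $n$ samples.

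**Algorithm 1.** Set $\hat\theta_1=0$ and $\gamma_1=0$. For epochs $e=1,2,\dots$ of $2^e$ rounds each:

1. In each round, every agent posts its part of $\langle A_{t,k},\hat\theta_e\rangle$ for every arm $k$. Let $\hat k$ be the first arm with the largest total.
2. The server plays each $k\ne\hat k$ with probability $1/(2K+\gamma_e\langle A_{t,\hat k}-A_{t,k},\hat\theta_e\rangle)$. It plays $\hat k$ with the remaining probability, which is at least $1/2$.
3. At the end of the epoch, the agents run the regression protocol on its samples $(A_{t,k_t},y_t)$. This gives a grid vector $\hat\theta_{e+1}$, each coordinate of which is known to its owner. Set $\gamma_{e+1}=\sqrt{K/(8\varepsilon(2^e))}$.

### 3.2 Regression Protocols

Given earlier epochs, the $n$ samples $(x,y)$ of an epoch are i.i.d. Write $\Sigma=\mathbb E\,xx^\top$ and $L=\lceil\log_2n\rceil$. Let $\Theta$ be the set of $s_0$-sparse grid vectors in the unit $\ell_1$ ball, so that $\ln|\Theta|\le Cs_0\Lambda$. A *sign sketch* with $r$ rows is a public matrix $\Phi$ with independent uniform entries $\pm r^{-1/2}$.

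**Protocol Lasso.** This is exponentiated gradient with shrinking radii, in the spirit of Agarwal, Negahban and Wainwright [15]. Form $L+2$ batches of size $m=\lfloor n/(L+2)\rfloor$. Set $\lambda=C_0\sqrt{\Lambda/m}$ for a large constant $C_0$. If $m=0$ or $\lambda>1$, return zero.

Start with center $c_0=0$. Stage $\ell=0,\dots,L$ uses a fresh batch. At its $\tau$-th sample it computes
$$\theta_\tau=c_\ell+2^{-\ell}\sum_j(p_{j,+}-p_{j,-})e_j,\qquad p_{j,\pm}\propto\exp\Big(\mp\sqrt{\Lambda/m}\sum_{\tau'<\tau}g_{\tau',j}\Big),$$
$$g_\tau=2(\langle x_\tau,\theta_\tau\rangle-y_\tau)x_\tau+\lambda\operatorname{sign}(\theta_\tau),$$
where the $2d$ weights sum to one. For each sample, each agent posts two numbers to precision $(dT)^{-5}$: the logarithm of its total unnormalized weight, and its part of the prediction. The next center $c_{\ell+1}$ is the average of the stage's iterates.

Finally, round $c_1,\dots,c_{L+1}$ to the grid and return the one with least squared loss on the last batch.

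**Protocol Sketch.** This is the iterative Hessian sketch of Pilanci and Wainwright [16], applied to the nonconvex set $\Theta$. Let $X$ be the $n\times d$ data matrix. The agents post $\Phi X$ for a sign sketch with $\lceil Cs_0\Lambda\rceil$ rows. Starting from $\theta_0=0$, repeat $L$ times: the agents post their parts of $X\theta_\ell$, then post $z=X^\top(y-X\theta_\ell)$, and everyone computes
$$\theta_{\ell+1}\in\arg\min_{\theta\in\Theta}\ \|\Phi X(\theta-\theta_\ell)\|_2^2-2\langle z,\theta\rangle .$$

**Protocol Whiten.** Suppose $p_A$ is known, so that everyone can compute $\Sigma$. Form $L$ batches of size $m=\lfloor n/L\rfloor$, and put $W=(\Sigma+I/m)^{1/2}$. Starting from $\theta_0=0$, each of $L$ iterations uses a fresh batch and a fresh $r\times d$ sign sketch.

The agents first post their parts of the predictions of $\theta_\ell$. Each then knows its coordinates of $g=m^{-1}\sum x(y-\langle x,\theta_\ell\rangle)$, and posts its additive part of $\Phi W^{-1}g$ with $O(\Lambda)$ bits per entry. Everyone computes
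$$\theta_{\ell+1}\in\arg\min_{\theta\in\Theta}\ \|\theta-\theta_\ell\|_\Sigma^2-2\langle\Phi W^{-1}g,\Phi W\theta\rangle .$$

**Remark 1.** Protocol Lasso runs in polynomial time. The other two search over $\Theta$ and take time exponential in $s_0$.

## 4 Performance Analysis

### 4.1 Upper Bounds

**Theorem 1.** Algorithm 1 has the following guarantees.

(a) With Protocol Lasso, it uses $O(NKT\Lambda)$ bits and has $R(T)\le C\sqrt{K\Lambda}\,T^{3/4}$. Under Assumption 3, with $s_0$ and $\phi$ known,
$$R(T)\le C\min\{\sqrt{K\Lambda}\,T^{3/4},\ \Lambda\sqrt{s_0KT}/\phi\}.$$

(b) With Protocol Sketch, it uses $O(NKT\Lambda^2+s_0d\Lambda^3)$ bits and has $R(T)\le C\sqrt{s_0KT\Lambda}$.

(c) Suppose $p_A$ is known and $Cs_0\Lambda\le r\le Cs_0\Lambda d$. With Protocol Whiten, it uses $O(NKT\Lambda+Nr\Lambda^3)$ bits and has $R(T)\le C\Lambda^2\sqrt{s_0KT(1+d/r)}$.

*Proof sketch.* The proof has two parts.

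- **From prediction to regret.** The next lemma is essentially from [14].

**Lemma 1.** Suppose that in each epoch, conditionally on the past, $\|\hat\theta_{e+1}-\theta^*\|_\Sigma^2\le\varepsilon(2^e)$ with probability at least $1-1/T$. Then
$$R(T)\le C\ln(2T)+24\sum_{e:\,2^e\le T}2^e\sqrt{K\varepsilon(2^e)}.$$

- **Accuracy of the protocols.**

**Lemma 2.** The hypothesis of Lemma 1 holds with the following choices of $\varepsilon(n)$:

| Protocol | $\varepsilon(n)$ |
|---|---|
| Lasso | $C\Lambda/\sqrt n$ |
| Lasso, under Assumption 3 | $C\min\{\Lambda/\sqrt n,\ s_0\Lambda^2/(\phi^2n)\}$ |
| Sketch | $Cs_0\Lambda/n$ |
| Whiten | $Cs_0\Lambda^4(1+d/r)/n$ |

Appendix B.1 combines the two lemmas.

### 4.2 Lower Bound for an Unknown Distribution

**Theorem 2.** There are absolute constants $c,T_0>0$ such that, under Assumption 2, the following hold for $T\ge T_0$ and every protocol with $B\le cd$.

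(a) For every $K\ge2$, some instance with a 2-sparse parameter has
$$R(T)\ge c\min\{T,\sqrt K\,T^{3/4}\}.$$

(b) For $K=2$ and every $\phi\le1/8$, some instance satisfying Assumption 3 has
$$R(T)\ge c\min\{T^{3/4},\sqrt{s_0T}/\phi\}.$$
Its context distribution is symmetric, and every policy has the same Gram matrix, with smallest eigenvalue at least $\phi^2$.

Two-arm lower bounds extend to more arms by duplicating an arm.

*Proof sketch.* The reward will be the difference of two features held by different agents. Each feature has constant variance, but they differ by only $h$. Knowing the pair is worth about $h$ per round. Either feature alone has correlation only about $h^2$ with the reward, which $T$ samples cannot single out when $h\approx T^{-1/4}$. Finding the pair by comparing features takes about $d$ bits.

We now make this precise. By Assumption 2, the agents can be grouped into a left and a right coalition, each holding at least $d/4$ features. To see this, take one agent with at least $d/4$ features if there is one, and otherwise add agents until that number is reached. Match $d_0=\lceil d/4\rceil$ left features with $d_0$ right features. For a uniformly random set $J\subseteq[d_0]$ of size $q$, let
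$$\theta^*=b\sum_{j\in J}(e_{\mathrm{right},j}-e_{\mathrm{left},j}),\qquad 2qb\le1. \tag{1}$$
Write $\mu^j_{t,k}$ for the contribution of pair $j$ to the mean of arm $k$ in round $t$, and put $M_j=\sum_t\mu^j_{t,k_t}$.

- **Reduction to a single pair.**

**Lemma 3.** Let $q\le T$. Suppose that either $q=1$ and $|\mu^j_{t,k}|\le\delta$, or there are two opposite arms and the $\mu^j_{t,1}$, $j\in J$, are independent and centered with variance at most $\delta^2$. Suppose also that, for random $J$ and uniform $j\in J$,
$$\mathbb P\big(|M_j|>T\delta/(40\sqrt q)\big)\le1/6400. \tag{2}$$
Then $\mathbb E\sum_{j\in J}M_j\le T\delta\sqrt q/20$.

- **A pair that hides its difference.** Let $h\le1/4$ be a power of two. Let $\rho(x)\propto(1-|x|)^2$ on $h\mathbb Z\cap(-1,1)$. Draw $u\sim\rho$ and obtain $v$ by one Metropolis step: propose $u\pm h$ with equal probabilities, and accept with probability $\min\{1,\rho(u\pm h)/\rho(u)\}$.

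**Lemma 4.** The pairs $(u,v)$, $(v,u)$ and $(-u,-v)$ have the same law. Moreover,
$$h^2/2\le\mathbb E(v-u)^2\le h^2,\qquad \mathbb E\big(\mathbb E[v-u\mid u]\big)^2\le3h^4,\qquad\operatorname{Cov}(u,v)\succeq(h^2/4)I .$$

Let $U,V\in\mathbb R^K$ be the values of a planted pair on the $K$ arms. For part (a), $U$ has i.i.d. entries from $\rho$, and $V$ equals $U$ except for a Metropolis step on one uniformly random arm. For part (b), $U=(u,-u)$ and $V=(v,-v)$. The pairs in $J$ are independent copies of $(U,V)$. Every other feature is an independent copy of $U$. Rewards take values $\pm1$.

- **Small budgets cannot exploit the pair.** This is the main step. The planted law is very far from the law without the pair, so the two cannot be compared directly. The rectangle property lets us compare only the *marginal* seen by each coalition, and these marginals remain close after conditioning on all rewards.

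**Lemma 5.** Suppose $q\le d/8$ and $b^2\,\mathbb E(\mathbb E[V_k-U_k\mid U])^2\le1/(8T)$ for every $k$. Then, for random $J$, uniform $j\in J$ and every $x>0$,
$$\mathbb P(|M_j|>x)\le Tb^2h^2/x^2+7\sqrt{B/d}.$$

Appendix B.2 chooses $q$, $b$ and $h$.

### 4.3 Lower Bound for a Known Distribution

In Theorem 2, the context distribution itself identifies the relevant pairs. The next result shows that revealing the distribution does not remove the obstacle.

**Theorem 3.** Suppose Assumption 2 holds, $T\ge C\Lambda$ and $1\le B\le d$. There is a two-arm distribution $p_A$ such that every $B$-bit protocol, even one designed for $p_A$, has
$$R(T)\ge c\min\{T^{3/4}\Lambda^{-1/4},\ \sqrt{s_0Td/B}\}$$
for some parameter satisfying Assumption 1.

For fixed $N$ and $K$, parts (a) and (c) of Theorem 1 match this bound up to logarithms once $B\ge T\Lambda^C$.

*Proof sketch.* Now *every* pair is nearly collinear. We first use Gaussian features, and discretize them in Appendix B.3. For a small constant $c_1$, set
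$$\kappa=\frac1{4\sqrt\Lambda},\qquad q=\min\{\lfloor s_0/2\rfloor,\lfloor\kappa\sqrt T\rfloor\},\qquad b=\frac1{2q},$$
$$\delta^2=c_1\min\Big\{\frac{\kappa}{q\sqrt T},\frac d{BT}\Big\},\qquad h=\frac{\delta}{\sqrt2\,b\kappa}.$$
Then $q\ge1$ and $h^2\le2c_1\le1$. The two arms are opposite. On the first arm, pair $j$ has features $\kappa u_{t,j}$ and $\kappa v_{t,j}$, where
$$u_{t,j}=Z_{t,j}+h\xi_{t,j},\qquad v_{t,j}=Z_{t,j}+h\xi'_{t,j},$$
and all $Z,\xi,\xi'$ are independent standard Gaussians. Unmatched features are zero. With the parameter (1), each $\mu^j_{t,1}$ is $\mathcal N(0,\delta^2)$.

The reward of arm $\sigma_t\in\{\pm1\}$ is $\sigma_tY_t$. Here $Y_t\in\{\pm1\}$ has mean $\sum_{j\in J}\mu^j_{t,1}$, clipped to $[-1,1]$.

**Lemma 6.** In this experiment, for random $J$, uniform $j\in J$ and every $x\ge1$,
$$\mathbb P\big(|M_j|>\delta^2T+2x\delta\sqrt T\big)\le C(1/x+\sqrt{c_1}).$$

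Lemma 3 then gives the regret bound.

### 4.4 Consequences

**Corollary 1 (Sparse regression).** Suppose Assumption 2 holds, $n\ge T_0$ and $\phi\le1/8$. Consider a protocol that trains on $n$ column-wise samples with public labels using $B$ bits, and predicts at a fresh point using $B'$ bits. If $B+nB'\le cd$, then some instance with $\lambda_{\min}(\Sigma)\ge\phi^2$ has
$$\mathbb E\big(\hat y-\langle x,\theta^*\rangle\big)^2\ge c\min\Big\{\frac1{\sqrt n},\frac{s_0}{\phi^2n}\Big\}.$$

Up to logarithms, these are the slow and fast rates of the Lasso. Best subset selection attains $\tilde O(s_0/n)$ for every design.

**Remark 2 (Centralized algorithms).** Suppose an algorithm scans the features $P$ times in total. It may keep unlimited scratch memory for each feature, but it carries only $M$ bits from one feature to the next and chooses arms from those bits. Two agents can simulate it with $2PM$ bits. Theorem 2 therefore applies whenever $2PM\le cd$. Finite-precision proximal gradient methods with separable penalties, convex or not, have this form with $M=\tilde O(KT)$.

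**Remark 3 (The other rows of the table).** The $\Omega(\sqrt T)$ bound without communication limits is the usual two-point bound.

For $B\le T/6$, take arms $\pm x_te_1$ with independent random signs $x_t$, and $\theta^*=e_1$. For each fixed blackboard string, the server's total reward is a martingale with increments $\pm1$. The expected maximum over $2^B$ strings is at most $\sqrt{2TB\ln2}\le T/2$. Hence $R(T)\ge T/2$.

## 5 Conclusion

With column-wise data, sparsity alone does not allow both $\sqrt T$ regret and communication logarithmic in the dimension. Below about $d$ bits, no protocol improves on the Lasso rates in the worst case, beyond logarithmic factors. Above about $s_0d$ bits, compatibility is unnecessary.

Two gaps remain. The location of the transition is determined only up to a factor $s_0$ and logarithms. We also have not shown that the dependence of our communication bounds on $N$ is optimal.

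## Appendix A. Proof of Lemmas

### A.1 Proof of Lemma 1

For a deterministic policy $\psi$, let $r(\psi)$ be its expected one-round regret. Let $r_e(\psi)$ be the same quantity with $\hat\theta_e$ in place of $\theta^*$. As long as all estimates are accurate, we show by induction that
$$\gamma_er_e(\psi)\le2\gamma_er(\psi)+4K\quad\text{for all }\psi.$$
This holds for $e=1$. Assume it for $e$, and write $\gamma=\gamma_{e+1}\ge\gamma_e$, $a=K/\gamma$ and $\varepsilon=\varepsilon(2^e)$.

The expected inverse probability of playing the arm of $\psi$ in epoch $e$ is at most $2K+\gamma_er_e(\psi)\le6K+2\gamma r(\psi)$. By Cauchy–Schwarz,
$$\eta(\psi):=|\mathbb E\langle A_\psi,\hat\theta_{e+1}-\theta^*\rangle|\le\sqrt{(6K+2\gamma r(\psi))\varepsilon}\le\frac{6K+2\gamma r(\psi)}{8\gamma}+2\gamma\varepsilon=\frac{r(\psi)}4+a .$$
If $\psi^*$ is optimal, then $r(\psi)\le r_{e+1}(\psi)+\eta(\psi)+\eta(\psi^*)$. Thus
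$$r(\psi)\le\tfrac43r_{e+1}(\psi)+\tfrac83a. \tag{3}$$
In particular, the greedy policy $\hat\psi$ for $\hat\theta_{e+1}$ has $\eta(\hat\psi)\le5a/3$. Hence
$$r_{e+1}(\psi)\le r(\psi)+\eta(\psi)+\eta(\hat\psi)\le2r(\psi)+4a,$$
which closes the induction.

The rule used in epoch $e+1$ is a mixture of deterministic policies whose mean value of $r_{e+1}$ is at most $a$. By (3), its regret per round is at most $4a\le12\sqrt{K\varepsilon}$. The first epoch and the failure events contribute $O(\ln(2T))$. ∎

### A.2 Proof of Lemma 2

Constants are chosen so that the failure probabilities in each protocol sum to at most $1/T$. We use the following property of sign sketches [17]. For fixed vectors $a,a'$ and $\eta\le1$,
$$\mathbb P\big(|\langle\Phi a,\Phi a'\rangle-\langle a,a'\rangle|>\eta\|a\|_2\|a'\|_2\big)\le4e^{-c\eta^2r}. \tag{4}$$
Let $\theta^\circ\in\Theta$ be $\theta^*$ rounded toward zero, so that $\|\theta^\circ-\theta^*\|_1\le T^{-2}$.

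**Protocol Lasso.** If the protocol returns zero at the start, then $n\le C\Lambda^2$ and the claimed bounds exceed $1$. Otherwise put $F(\theta)=\|\theta-\theta^*\|_\Sigma^2+\lambda\|\theta\|_1$. All iterates have $\ell_1$ norm at most $3$. The vector $g_\tau$ is a stochastic subgradient of $F$, with $\|g_\tau\|_\infty\le10$.

Suppose $\|\theta^*-c_\ell\|_1\le R:=2^{-\ell}$. The regret bound for exponential weights on $2d$ experts, Azuma's inequality and convexity give, with high probability,
$$F(c_{\ell+1})-F(\theta^*)\le CR\sqrt{\Lambda/m}\le\lambda R/16 . \tag{5}$$
Message rounding moves each iterate in $\ell_1$, and each residual, by $O(T^{-4})$. It therefore adds $O(T^{-4})$ to each subgradient inequality, which (5) absorbs.

With $\Delta=c_{\ell+1}-\theta^*$, inequality (5) implies
$$\|\Delta\|_\Sigma^2+\lambda\|\Delta_{S^c}\|_1\le\lambda\|\Delta_S\|_1+\lambda R/16. \tag{6}$$
Stage $0$ satisfies the hypothesis, and (5) gives $\|c_1-\theta^*\|_\Sigma^2\le2\lambda$.

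Under Assumption 3, $\Sigma\succeq\Sigma_{\hat\theta_e}/2$. There are two cases at each stage that satisfies the hypothesis.

- If $\|\Delta_S\|_1\le R/8$, then (6) gives $\|\Delta\|_1\le R/2$. The next stage also satisfies the hypothesis.
- Otherwise (6) puts $\Delta$ in the cone of Assumption 3, and $\|\Delta\|_\Sigma^2\le\frac32\lambda\|\Delta_S\|_1$. Compatibility gives $\|\Delta\|_\Sigma^2\le5\lambda^2s_0/\phi^2$.

If the second case never occurs, the last center has $\ell_1$ error at most $1/n$. In either event some center attains the fast rate.

For each center, the excess squared loss of a validation sample is bounded, has mean equal to the prediction error, and has variance at most $C$ times that mean. By Bernstein's inequality, the selected center has error at most three times the best one plus $C\Lambda/m$. Finally, $\lambda^2\le C\Lambda^2/n$.

**Protocol Sketch.** Condition on $X$ and put $\omega=y-X\theta^\circ$. Apply (4) and Hoeffding's inequality, with union bounds over $\Theta$. For all $a,a'\in X(\Theta-\theta^\circ)$,
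$$|\langle\Phi a,\Phi a'\rangle-\langle a,a'\rangle|\le\tfrac1{10}\|a\|_2\|a'\|_2,\qquad|\langle\omega,a\rangle|\le C\sqrt{s_0\Lambda}\,\|a\|_2 .$$
Let $a_\ell=X(\theta_\ell-\theta^\circ)$. Comparing the objective at $\theta_{\ell+1}$ and at $\theta^\circ$ gives
$$\|\Phi a_{\ell+1}\|_2^2\le2\langle\omega,a_{\ell+1}\rangle+2\big(\langle\Phi a_\ell,\Phi a_{\ell+1}\rangle-\langle a_\ell,a_{\ell+1}\rangle\big).$$
Hence $\|a_{\ell+1}\|_2\le\|a_\ell\|_2/4+C\sqrt{s_0\Lambda}$. Since $\|a_0\|_2\le\sqrt n$, we get $\|a_L\|_2^2\le Cs_0\Lambda$.

A multiplicative Chernoff bound gives $\|\theta-\theta^\circ\|_\Sigma^2\le2\|X(\theta-\theta^\circ)\|_2^2/n+Cs_0\Lambda/n$ for all $\theta\in\Theta$. This proves the claim.

**Protocol Whiten.** Fix an iteration and condition on earlier ones. Put $e_\ell=\|\theta_\ell-\theta^*\|_\Sigma$ and $v=W^{-1}g$. Then $\mathbb Eg=\Sigma(\theta^*-\theta_\ell)$ and $\|\mathbb Ev\|_2\le e_\ell$.

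The vector $v-\mathbb Ev$ is a sum of independent centered vectors, each of norm at most $4\sqrt{d/m}$. Their total variance is at most $4\operatorname{tr}(W^{-2}\Sigma)/m\le4d/m$. Bernstein's inequality in Hilbert space [18] bounds such a sum, with probability $1-2e^{-z}$, by $C\sqrt z$ times its standard deviation plus $Cz$ times the bound on its summands. Thus $\|v\|_2\le e_\ell+C\Lambda\sqrt{d/m}$.

By (4) and the scalar Bernstein inequality, for all $\Delta\in\Theta-\theta^\circ$,
$$|\langle\Phi v,\Phi W\Delta\rangle-\langle g,\Delta\rangle|\le C\sqrt{s_0\Lambda/r}\;\|v\|_2\big(\|\Delta\|_\Sigma+2/\sqrt m\big),$$
$$|\langle g-\mathbb Eg,\Delta\rangle|\le C\sqrt{s_0\Lambda/m}\,\|\Delta\|_\Sigma+Cs_0\Lambda/m .$$
The posted numbers are bounded by a polynomial in $dT$. Hence $O(\Lambda)$ bits per entry make the rounding error in the objective at most $1/n$.

Take $\Delta=\theta_{\ell+1}-\theta^\circ$ and $a^2=Cs_0\Lambda^3(1+d/r)/m$. Optimality of $\theta_{\ell+1}$ and $r\ge Cs_0\Lambda$ give
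$$\|\Delta\|_\Sigma^2\le(e_\ell/4+a)(\|\Delta\|_\Sigma+a)+a^2 .$$
Therefore $e_{\ell+1}\le e_\ell/4+4a$, and $e_L^2\le Ca^2$. ∎

### A.3 Proof of Lemma 3

We first show that $\mathbb E\sum_{j\in J}M_j^2\le4T^2\delta^2$. This is immediate in the first case.

In the second case, fix $J$ and let $\sigma_t\in\{\pm1\}$ be the chosen arm. Let $c_{t,j}$ be the conditional mean of $\sigma_t\mu^j_{t,1}$ given the seed and all earlier data. The variables $\mu^j_{t,1}$ are orthogonal, so Bessel's inequality gives $\sum_jc_{t,j}^2\le\delta^2$. Also $M_j-\sum_tc_{t,j}$ is a martingale with variance at most $T\delta^2$. Hence
$$\mathbb E\sum_jM_j^2\le2T^2\delta^2+2qT\delta^2\le4T^2\delta^2 .$$

Now split each $M_j$ at the threshold in (2) and apply Cauchy–Schwarz:
$$\mathbb E\sum_{j\in J}M_j\le\frac{T\delta\sqrt q}{40}+2T\delta\sqrt{\frac q{6400}}=\frac{T\delta\sqrt q}{20}.\qquad∎$$

### A.4 Proof of Lemma 4

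The symmetries follow from reversibility of the Metropolis step and from $\rho(-x)=\rho(x)$. A move toward zero is always accepted, and a move from zero is accepted with probability $(1-h)^2\ge1/2$. So the chain moves with probability at least $1/2$, which gives the first bound.

For $u\ne0$, a move away from zero is accepted with probability at least $1-2h/(1-|u|)$. Thus $|\mathbb E[v-u\mid u]|\le h^2/(1-|u|)$, and this drift is zero at $u=0$.

Put $M=1/h$. The support has $2M-1$ points, and the normalizing constant of $\rho$ is $(2M^2+1)/(3M)\ge2M/3$. Summing over the support gives the bound $3h^4$.

Direct summation also gives
$$\operatorname{Var}u=\frac{M^4-1}{5M^2(2M^2+1)}\ge\frac1{16}\ge h^2 .$$
The covariance eigenvalues are $\frac12\mathbb E(v-u)^2$ and $2\operatorname{Var}u-\frac12\mathbb E(v-u)^2$. Both are at least $h^2/4$. ∎

### A.5 Proof of Lemma 5

**The null instance.** Condition on $J'=J\setminus\{j\}$, on the seed, and on the features of the pairs in $J'$ in all rounds. Then $j$ is uniform over at least $d/8$ remaining pairs. Let $\mu'_{t,k}$ be the contribution of $J'$ to the means. It is now deterministic, and $|\mu'_{t,k}|\le qbh\le1/8$.

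Let $P_0$ be the instance with planted set $J'$. It does not depend on $j$, and all remaining features are independent under it.

A transcript $\pi$ lists the messages, arms and rewards. Given the remaining left and right features, its probability under $P_0$ is
$$f_\pi(\text{left})\,g_\pi(\text{right})\prod_t\frac{1+y_t\mu'_{t,k_t}}2 .$$
Here $f_\pi$ and $g_\pi$ indicate that each coalition would write the messages attributed to it. Hence the two coalitions' features are independent given $\pi$.

Let $\mathbf U,\mathbf V$ be the two columns of pair $j$ over all rounds. Let $F_{\pi,j}(\mathbf U)$ and $G_{\pi,j}(\mathbf V)$ be their posterior densities under $P_0$, relative to their priors. Write $\mathrm{KL}(F)=\mathbb E[F\ln F]$, with the expectation under the prior.

Generate the null rewards from uniform variables independent of the features. Given those variables, the transcript takes at most $2^B$ values. Its mutual information with the remaining features is therefore at most $B\ln2$. Since the columns are independent,
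$$\sum_{j\notin J'}\mathbb E_{\pi\sim P_0}\big[\mathrm{KL}(F_{\pi,j})+\mathrm{KL}(G_{\pi,j})\big]\le B\ln2. \tag{7}$$

**An auxiliary experiment.** Run the protocol under $P_0$. After each round, draw an artificial pair $(U_t,V_t)$ whose density, relative to the law of a planted pair, is
$$1+w_t\,b\,(V_{t,k_t}-U_{t,k_t}),\qquad w_t=\frac{y_t}{1+y_t\mu'_{t,k_t}} .$$
This is a probability density, because $|w_t|\le2$ and $V_k-U_k$ is centered and bounded by $h$. The artificial pairs do not affect the run. Let $Q_\pi$ be their law given $\pi$, and let $\tilde P$ be the joint law of $(\pi,\mathbf U,\mathbf V)$.

Given everything up to the choice of $k_t$, the variable $w_t$ has mean zero. So the artificial pair then has exactly the law of a planted pair. Consequently, under $\tilde P$, the sum $M_j=b\sum_t(V_{t,k_t}-U_{t,k_t})$ is a martingale with increments bounded by $bh$. Thus
$$\tilde P(|M_j|>x)\le Tb^2h^2/x^2. \tag{8}$$

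**Comparison with the true experiment.** Let $P_j$ be the law of $(\pi,\mathbf U,\mathbf V)$ when the planted set is $J'\cup\{j\}$. Planting pair $j$ couples its two columns and leaves their marginal laws unchanged. It also multiplies the likelihood of $y_t$ by $1+w_tb(V_{t,k_t}-U_{t,k_t})$. Integrating out the other columns in the product formula above gives
$$P_j(\pi,\mathbf U,\mathbf V)=\tilde P(\pi,\mathbf U,\mathbf V)\,F_{\pi,j}(\mathbf U)\,G_{\pi,j}(\mathbf V).$$
Dropping subscripts, we obtain
$$\mathrm{TV}(P_j,\tilde P)=\mathbb E_{\tilde P}(1-FG)_+\le\mathbb E_{\tilde P}(1-F)_++\mathbb E_{\tilde P}(1-G)_+ . \tag{9}$$

Each term on the right involves only one column. Under $Q_\pi$, the density of $\mathbf U$ relative to its prior is
$$\prod_t\big(1+w_tb\,\mathbb E[V_{t,k_t}-U_{t,k_t}\mid U_t]\big).$$
By hypothesis, its second moment under the prior is at most $(1+1/(2T))^T\le2$.

The inequality $z\ln z-z+1\ge\frac12(1-z)_+^2$ gives $\mathbb E(1-F)_+^2\le2\,\mathrm{KL}(F)$ under the prior. By Cauchy–Schwarz,
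$$\mathbb E_{Q_\pi}(1-F)_+\le2\sqrt{\mathrm{KL}(F)} .$$
The same holds for $G$, since $(U,V)$ is exchangeable.

By (7), (9) and Jensen's inequality, the average over $j$ of $\mathrm{TV}(P_j,\tilde P)$ is at most $2\sqrt{16B\ln2/d}\le7\sqrt{B/d}$. Combining this with (8) proves the lemma. ∎

### A.6 Proof of Lemma 6

Fix $J'=J\setminus\{j\}$. For discrete distributions write $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, so that $\mathrm{TV}\le H$.

**Replacing the planted pair by a shift.** Consider one round. Let $\mu'$ and $\mu$ be the contributions of $J'$ and $j$ to the first arm, and let $[\cdot]$ denote clipping to $[-1,1]$. Relative to the feature law with an independent uniform sign $Y$, the data have density $1+Y[\mu'+\mu]$. Compare this with the density
$$(1+Y[\mu'])\,e^{Y\mu-\delta^2/2}.$$
The square roots of both densities equal
$$1+\tfrac12Y(\mu'+\mu)+O\big((\mu'^2+\mu^2+\delta^2)e^{|\mu|}\big).$$
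So their squared Hellinger distance is at most $C(q\delta^2)^2$. Over $T$ independent rounds, the total variation distance is at most $Cq\delta^2\sqrt T\le Cc_1$. We may therefore work with the second density.

Under it, $Y$ and the other pairs are distributed as in the null instance with planted set $J'$. The columns of pair $j$ are
$$u_j=Z_j-a+h\xi_j,\qquad v_j=Z_j+a+h\xi'_j,\qquad a=b\kappa h^2Y\in\mathbb R^T,$$
with $Z_j,\xi_j,\xi_j'$ independent standard Gaussian vectors. Our parameters give
$$\|a\|_2=\frac{q\delta^2\sqrt T}\kappa\le c_1,\qquad\frac{\|a\|_2}h=\delta\sqrt{T/2}\le\sqrt{c_1d/B}. \tag{10}$$

Let $\sigma\in\{\pm1\}^T$ list the chosen arms. Then $M_j=b\kappa\langle\sigma,2a+h\xi'_j-h\xi_j\rangle$, and $2b\kappa|\langle\sigma,a\rangle|\le\delta^2T$. It suffices to bound the probabilities of
$$E=\{|\langle\sigma,\xi_j\rangle|>x\sqrt T\},\qquad E'=\{|\langle\sigma,\xi'_j\rangle|>x\sqrt T\}.$$

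**Information under the null instance.** Condition on the seed, $Y$, the pairs in $J'$, and all $Z_i$ with $i\ne j$. Let $\Pi_{\alpha,\beta}$ be the law of the blackboard when $u_j=\alpha+h\xi_j$ and $v_j=\beta+h\xi'_j$.

The remaining randomness of the two coalitions is independent. Hence $\Pi_{\alpha,\beta}(\pi)=f_\pi(\alpha)g_\pi(\beta)$ for some functions $f_\pi,g_\pi$. Given $\pi$, the vector $\sigma$ is fixed, the law of $\xi_j$ does not depend on $\beta$, and the law of $\xi_j'$ does not depend on $\alpha$.

Let $\iota(z)$ be the mutual information between $(\xi_j,\xi_j')$ and the blackboard when $\alpha=\beta=z$. In the null instance $z=Z_j$, and the noise vectors of different pairs are independent. Averaging over $j$ and the conditioning therefore gives $\mathbb E\,\iota(Z_j)\le8B/d$. By a Gaussian change of measure, Cauchy–Schwarz and (10),
$$\mathbb E\sqrt{\iota(Z_j+\tau a)}\le e^{\|a\|_2^2/2}\sqrt{8B/d}\le C\sqrt{B/d}\qquad(|\tau|\le1). \tag{11}$$

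**Moving both inputs together.** Along $z=Z_j+\tau a$, the derivative in $\tau$ of $\ln\Pi_{z,z}(\pi)$ is $h^{-1}\langle a,\mathbb E[\xi_j+\xi'_j\mid\pi]\rangle$. The squared norm of the mean of a distribution is at most twice its divergence from the standard Gaussian. It follows that
$$\Big\|\frac{d}{d\tau}\sqrt{\Pi_{z,z}}\Big\|_2\le\frac{\|a\|_2}h\sqrt{\iota(z)} .$$
Put $\alpha=Z_j-a$ and $\beta=Z_j+a$. Integrating over $\tau\in[-1,1]$ and using (10) and (11) gives
$$\mathbb E\,H(\Pi_{\alpha,\alpha},\Pi_{\beta,\beta})\le C\sqrt{c_1}. \tag{12}$$

**Moving one input.** The Pythagorean inequality of [11] states that
$$H^2(\Pi_{\alpha,\alpha},\Pi_{\alpha,\beta})+H^2(\Pi_{\beta,\alpha},\Pi_{\beta,\beta})\le2H^2(\Pi_{\alpha,\alpha},\Pi_{\beta,\beta}).$$
It follows by expanding the squares and using $f_\pi(\alpha)+f_\pi(\beta)\ge2\sqrt{f_\pi(\alpha)f_\pi(\beta)}$.

The conditional probability of $E$ given $\pi$ does not depend on the second input. Therefore
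$$\mathbb P_{\alpha,\beta}(E)\le\mathbb P_{\alpha,\alpha}(E)+\sqrt2\,H(\Pi_{\alpha,\alpha},\Pi_{\beta,\beta}).$$

For a standard Gaussian $\zeta$, we have $\mathbb Ee^{\zeta^2/4}=\sqrt2$. The variational formula for relative entropy, applied given $\pi$, yields $\mathbb E_{\alpha,\alpha}\langle\sigma,\xi_j\rangle^2\le4T(\iota(\alpha)+1)$. Hence $\mathbb P_{\alpha,\alpha}(E)\le(2+2\sqrt{\iota(\alpha)})/x$.

By (11), (12) and $B\le d$, the average probability of $E$ is at most $C(1/x+\sqrt{c_1})$. The bound for $E'$ is symmetric. ∎

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

Insert the bounds of Lemma 2 into Lemma 1 and sum the geometric series. It remains to count bits.

Arm selection costs $O(NK\Lambda)$ bits per round. Protocol Lasso costs $O(Nn\Lambda)$ bits on $n$ samples, including validation. Protocol Sketch costs $O(s_0d\Lambda^2)$ bits for $\Phi X$, and $O((Nn+d)\Lambda)$ bits in each of its $L$ iterations. Protocol Whiten costs $O(N(n+rL)\Lambda)$ bits. There are $O(\Lambda)$ epochs, and their lengths sum to $T$. ∎

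### B.2 Proof of Theorem 2

Put $\delta=bh$. A sum $X$ of $q$ independent copies of $b(v-u)$ is symmetric. By Lemma 4, $\mathbb EX^2\ge q\delta^2/2$ and $\mathbb EX^4\le3q^2\delta^4$. Hölder's inequality gives
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\delta\sqrt q}5 .$$
In both constructions, the best arm therefore has expected reward at least $\delta\sqrt q/10$.

Suppose the hypotheses of Lemma 5 hold and $q\le\sqrt T$. Then the left side of (2) is at most $1600/\sqrt T+7\sqrt{B/d}$. This is below $1/6400$ when $T\ge T_0$ and $B\le cd$. By Lemma 3, the regret averaged over $J$ satisfies
$$R(T)\ge Tbh\sqrt q/20, \tag{13}$$
so the same bound holds for some $J$.

**Part (a).** Take $q=1$ and $b=1/2$. Let $h$ be the largest power of two not exceeding $\min\{1/4,\frac12(K^2/T)^{1/4}\}$.

The arm that receives the Metropolis step is uniform and independent of $U$. Hence
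$$b^2\,\mathbb E(\mathbb E[V_k-U_k\mid U])^2\le\frac{3h^4}{4K^2}\le\frac1{8T}.$$
Now (13) gives the claim.

**Part (b).** We may assume $\phi\ge T^{-1/4}/8$. Raising $\phi$ to this value shrinks the class of instances and does not change the claimed bound. Let $h$ be the smallest power of two that is at least $2\phi$, and take
$$b=\frac1{32h^2\sqrt T},\qquad q=\min\{\lfloor s_0/2\rfloor,\lfloor16h^2\sqrt T\rfloor\}.$$
Then $1\le q\le\min\{\sqrt T,d/8\}$, $2qb\le1$ and $3b^2h^4\le1/(8T)$.

The arms are opposite, so every policy has the same Gram matrix. By Lemma 4, its smallest eigenvalue is at least $h^2/4\ge\phi^2$, which implies Assumption 3. Finally, (13) gives
$$R(T)\ge\frac{\sqrt{qT}}{640h}\ge c\min\{\sqrt{s_0T}/\phi,\ T^{3/4}\}.$$

In both parts $h\ge2^{-w}$, so the features lie on the grid. ∎

### B.3 Proof of Theorem 3

In Lemma 6, choose $x$ large and then $c_1$ small, so that the right side is at most $1/6400$. We have $\delta\sqrt q\le\sqrt{c_1}$ and $q\le\sqrt T$. Hence, for $T\ge C\Lambda$,
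$$\delta^2T+2x\delta\sqrt T\le T\delta/(40\sqrt q).$$
Thus (2) holds. The best arm has expected mean $\sqrt{2/\pi}\,\delta\sqrt q$. By Lemma 3, the regret in the Gaussian experiment, measured with the unclipped means and averaged over $J$, is at least $T\delta\sqrt q/2$. Since $B\le d$, the choice of $q$ and $\delta$ gives
$$T\delta\sqrt q\ge c\min\{\sqrt\kappa\,T^{3/4},\sqrt{s_0Td/B}\}.$$

To obtain $p_A$, clip the Gaussian features to $[-1,1]$ and round them toward zero to the grid. Use $\pm1$ rewards with exactly linear means. This instance satisfies Assumption 1, and $p_A$ does not depend on $J$.

A protocol for it is also a protocol for the Gaussian experiment, because clipping and rounding are local operations. No feature is clipped, except with probability at most $1/T$. Rounding changes each mean by at most $T^{-2}$. So the two runs can be coupled to have identical transcripts with probability at least $1-2/T$, and on that event their regrets differ by at most $2/T$.

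The regret in the Gaussian experiment has second moment at most $4T^2q\delta^2$. By Cauchy–Schwarz, the exceptional event contributes at most $2T\delta\sqrt{2q/T}$ to its mean. For large $T$, the discretized instance therefore has average regret at least $T\delta\sqrt q/4$, and some $J$ attains this bound. ∎

### B.4 Proof of Corollary 1

Use the instance of Theorem 2(b) with $T=2n$. Play the first arm for $n$ rounds and train on these samples. In each later round, predict the mean $\mu$ of the first arm and play according to the sign of the prediction. This protocol uses at most $B+nB'\le cd$ bits.

Let $\varepsilon$ be its mean squared prediction error, averaged over $J$. The first $n$ rounds have expected reward zero. Each later round has expected reward at least
$$\mathbb E|\mu|-2\sqrt\varepsilon\ge\delta\sqrt q/5-2\sqrt\varepsilon .$$
As in Appendix B.2, Lemma 3 bounds the total expected reward by $n\delta\sqrt q/10$. Therefore $\varepsilon\ge q\delta^2/400$. Substituting the values of $q$, $b$ and $h$ gives the claim. ∎
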